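\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\gs}{\texttt{Group-Sample}\xspace}
\newcommand{\gkc}{\texttt{Group-kCenter}\xspace}
\newcommand{\gkm}{\texttt{Group-kMedian}\xspace}

\begin{document}

\title{Simple Clustering using MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ene, Im and Moseley showed that metric $k$-center and $k$-median can be approximated within an absolute constant in $O(1/\delta)$ MapReduce rounds with $O(k^2n^\delta)$ memory per machine. We give a short proof of both results, with better constants. Our algorithm repeatedly deals the points into random groups, saves one group, and lets every group keep only its most isolated points. The saved points are then clustered on one machine. A single argument, whose only probabilistic step is that many fair coins rarely all land tails, shows that they represent the input well for both objectives.
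\end{abstract}

\section{Introduction}

A data set that is too large for one machine can be clustered by first shrinking it to a small set of representatives. In MapReduce, when each machine sees a very small part of the data, the shrinking takes several rounds, and the difficulty is to keep the errors of these rounds from accumulating. Ene, Im and Moseley \cite{EIM} overcame this difficulty with an iterative sampling procedure. In this paper we prove their theorems using a different procedure, which is easier to analyze and to distribute.

\smallskip\noindent
\textbf{Problems:}
Let $(V,d)$ be a metric space with $n\ge 2$ points, and write $d(x,S)=\min_{y\in S}d(x,y)$. A \emph{solution} is a nonempty set $S\subseteq V$ of at most $k$ centers. Its $k$-center cost is $\max_{x\in V}d(x,S)$, and its $k$-median cost is $\sum_{x\in V}d(x,S)$. In weighted $k$-median, the term of $x$ is multiplied by a given weight $w(x)$.

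\smallskip\noindent
\textbf{Input Representation:}
We keep the conventions of \cite{EIM}. The input lists all pairwise distances, and each distance fits in a word of $O(\log n)$ bits. An event holds \emph{with high probability} if it fails with probability $O(1/n)$. We name the points $1,\dots,n$ and break all ties by name.

\smallskip\noindent
\textbf{Contributions:}
We prove the two main theorems of \cite{EIM} in the following form. It suffices to consider $\delta\le1$, since a larger $\delta$ only allows more memory.

\begin{theorem}\label{thm:kcenter}
For every constant $\delta\in(0,1]$, a randomized MapReduce algorithm finds, with high probability, an $O(1)$-approximate $k$-center solution using $O(1/\delta)$ rounds and $O(k^2n^\delta)$ memory per machine. The ratio does not depend on $\delta$.
\end{theorem}

\begin{theorem}\label{thm:kmedian}
The same holds for $k$-median.
\end{theorem}

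If the representatives are clustered by a sequential $\alpha$-approximation, our ratios are $2\alpha+2$ for $k$-center and $8\alpha+3$ for $k$-median. The ratios in \cite{EIM} are $4\alpha+2$ and $10\alpha+3$. The sequential algorithms are the only results that we use without proof.

Each iteration of the algorithm in \cite{EIM} draws a sample, sends it to all machines, and discards the points that are closer to it than a pivot, which is chosen from a second sample. The analysis bounds the number of poorly served points and shows by Chernoff bounds that the rank of the pivot is neither too large nor too small. It then works backwards through the iterations to map the poorly served points injectively to well served ones.

In our algorithm, a machine chooses what to discard \emph{without seeing the sample}. Its own points are distributed just like the sample, so a point with many close neighbors on its own machine almost certainly has a close neighbor in the sample. This removes the pivot, the second sample and the broadcast from the iterations. Each machine keeps a fixed number of points, so the data shrinks on a fixed schedule. An average within one machine replaces the injective map.

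\smallskip\noindent
\textbf{Adapting Existing Algorithms to MapReduce:}
Two other approaches have short analyses. The first clusters each machine's points and then clusters the resulting centers; see \cite{GMMMO} for $k$-median and \cite{MKCWM,MW} for $k$-center. With two levels it puts about $\sqrt{nk}$ points on a machine. With more levels its ratio grows with $1/\delta$, so it does not give the theorems above.

The second is $k$-means$\|$ \cite{BMVKV,MRS}, which samples points in proportion to their current cost. The simplest analysis that we know is due to Rozho\v{n} \cite{Rozhon}. It takes one page, given two lemmas of Arthur and Vassilvitskii \cite{AV}, and bounds the expected Euclidean $k$-means cost by following settled, heavy and light clusters through the rounds. Rozho\v{n} also records Ghaffari's observation that $O(1/\delta)$ sampling rounds suffice if one starts from the output of the multilevel algorithm of \cite{GMMMO}. This route combines two algorithms, needs a global sum and a broadcast in every sampling round, and does not treat $k$-center. Our proof needs none of these components, and it gives the high probability bound for both objectives at once.

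\smallskip\noindent
\textbf{Related Work:}
The plan of sampling, discarding well served points and repeating comes from Mettu and Plaxton \cite{MP} and Thorup \cite{Thorup}. We retain two ideas from the analysis in \cite{EIM}, which builds on \cite{Thorup}. One is that a point is well served by any member of its optimal cluster that is nearer to the center. The other is that the surviving points can pay for the exceptions. The final reduction to a weighted instance is the standard one of Guha et al.\ \cite{GMMMO}.

Our other ingredients are known from different settings. Distance to the $L$-th nearest neighbor is the outlier score of Ramaswamy, Rastogi and Shim \cite{RRS}. Comparing two samples after conditioning on their union is the symmetrization argument of Vapnik and Chervonenkis \cite{VC}. Summarizing the parts of a random partition is the idea behind randomized composable core-sets \cite{MZ}. What we add is their combination into a local discarding rule, and the resulting proof.

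Later work has improved the ratio for $k$-center \cite{IM} and for metrics of low doubling dimension \cite{MPP}. Hess, Visbord and Sabato \cite{HVS} give a relative of the algorithm in \cite{EIM} that can stop early, with a ratio proportional to its number of iterations. For Euclidean inputs, Czumaj et al.\ \cite{CJJLW} obtain memory independent of $k$, with a ratio that depends on $\delta$.

\subsection{MapReduce Overview}

In the model of Karloff, Suri and Vassilvitskii \cite{KSV}, a round begins with mappers attaching keys to the data items. All items with a common key then go to one reducer, which processes them in polynomial time. We use keys as machine names, so in a round each machine computes on what it holds and addresses messages to other machines. Everything that a machine stores, sends or receives in a round counts toward its memory. On inputs of size $N$, the class $\mathcal{MRC}^0$ allows a constant number of rounds and $N^{1-\Omega(1)}$ machines, each with $N^{1-\Omega(1)}$ memory. Here $N=\Theta(n^2)$ words.

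\section{Algorithms}

Both clustering algorithms call the subroutine \gs. We first describe it without reference to machines. Its parameters are
\[
T=\lceil 3/\delta\rceil,\qquad
g=\lceil n^{1/T}\rceil,\qquad
L=\lceil\log_2(Tn^2)\rceil,\qquad
m=(2T+1)kL .
\]
There are $T$ iterations, and iteration $i$ uses $b_i=\lceil n/g^i\rceil$ groups. Note that $b_0=n$, $b_{i-1}\le g\,b_i$ and $b_T=1$. The choice of $L$ ensures that $Tn\cdot2^{-L}\le 1/n$.

\subsection{Sampling Sequentially}

For $x\in G\subseteq V$, the \emph{isolation} $r_G(x)$ is the distance from $x$ to its $L$-th nearest point in $G\setminus\{x\}$. It is $\infty$ if $G\setminus\{x\}$ has fewer than $L$ points.

\begin{algorithm}[H]
\caption{$\gs(V,d,k,\delta)$}
\begin{algorithmic}[1]
\STATE $C\leftarrow\emptyset$ and $R\leftarrow V$.
\FOR{$i=1$ to $T$}
\STATE Put each point of $R$ into one of $b_i$ groups $G_1,\dots,G_{b_i}$, independently and uniformly at random.
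\STATE Add the points of $G_1$ to $C$.
\STATE In each group $G$ with more than $m$ points, keep the $m$ points of largest isolation $r_G$ and discard the others from $R$.
\ENDFOR
\STATE Return $C$.
\end{algorithmic}
\end{algorithm}

The last iteration has a single group, which is added to $C$. Hence every point outside $C$ is discarded, by exactly one group.

\subsection{MapReduce Algorithms}

Let $\cA$ be a sequential algorithm for the problem at hand that uses polynomial time and space linear in its input. Write $x^C$ for the point of $C$ nearest to $x$.

\begin{algorithm}[H]
\caption{$\gkc(V,d,k,\delta)$}
\begin{algorithmic}[1]
\STATE $C\leftarrow\gs(V,d,k,\delta)$.
\STATE On one machine, run $\cA$ on the $k$-center instance $C$ and output its centers.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\gkm(V,d,k,\delta)$}
\begin{algorithmic}[1]
\STATE $C\leftarrow\gs(V,d,k,\delta)$.
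\STATE Give each $y\in C$ the weight $w(y)=|\{x\in V: x^C=y\}|$.
\STATE On one machine, run $\cA$ on the weighted $k$-median instance $(C,w)$ and output its centers.
\end{algorithmic}
\end{algorithm}

The next two propositions account for the resources. Let $s=6gm$.

\begin{proposition}\label{prop:size}
With probability at least $1-1/n$, every group has fewer than $s$ points, and so $|C|\le Ts$.
\end{proposition}

\begin{proof}
Iteration $i$ always starts with $|R|\le m\,b_{i-1}\le gm\,b_i$. Thus a given group receives $s$ or more points with probability at most
$\binom{|R|}{s}b_i^{-s}\le(egm/s)^s\le2^{-s}\le 2^{-L}$.
There are at most $Tn$ groups in all.
\end{proof}

\begin{proposition}\label{prop:mr}
If the event of Proposition~\ref{prop:size} holds, both algorithms run in $O(1/\delta)$ rounds with $O(k^2n^\delta)$ bits of memory per machine.
\end{proposition}

\begin{proof}
In the first round, place the $n\times n$ distance table on storage machines in fixed blocks of at most $s^2$ entries. Other machines can then \emph{fetch} distances in two rounds, by request and reply. In each fetch below, every entry is requested at most once, so a storage machine handles $O(s^2)$ words.

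In an iteration of \gs, each point of $R$ is sent to the machine of its random group. That machine fetches the distances within the group and decides which points to keep. The group $G_1$ is also copied to a machine that collects $C$. This takes $O(1)$ rounds. At the end, the collecting machine fetches the distances within $C$ and runs $\cA$.

To compute the weights, place at most $g$ points of $V$ at each leaf of a tree of machines with fan-out $g$ and depth at most $T$. Pass $C$ down the tree. Each leaf fetches the distances from its points to $C$ and counts its contribution to each $w(y)$. Add up these vectors of counts on the way back to the root. This takes $O(T)$ rounds and $O(g|C|)$ words per machine.

In total there are $O(T)=O(1/\delta)$ rounds, and every machine uses $O((Ts)^2)$ words. For constant $\delta$ we have $Ts=O(kn^{\delta/3}\log n)$, so this is $O(k^2n^{2\delta/3}\log^3n)=O(k^2n^\delta)$ bits.
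\end{proof}

The implementation uses $O(n^2)$ words in total and $O(n^2/s^2+n)=O(n^{2-2/T})$ machines. Under the assumption $k=O(n^{1-\delta})$ of \cite{EIM}, the memory per machine is $O(n^{2-\delta})$, so both algorithms meet the requirements of $\mathcal{MRC}^0$.

\section{Analysis}

\subsection{Subroutine: Group-Sample}

We show that the isolation of a point is at least its distance to $C$ and, with few exceptions, at most twice its distance to any given solution.

\begin{lemma}\label{lem:coins}
With probability at least $1-1/n$, we have $d(x,C)\le r_G(x)$ for every group $G$ of every iteration and every $x\in G$.
\end{lemma}

\begin{proof}
Fix an iteration, the set $R$ at its start, and a point $x\in R$. Condition on the index $j$ of the group that receives $x$. If $j=1$ then $x\in C$, so let $j\ne1$. Condition also on the set $U=(G_1\cup G_j)\setminus\{x\}$. Each point of $U$ now lies in $G_1$ or in $G_j$ according to an independent fair coin.

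If $|U|<L$, then $r_{G_j}(x)=\infty$. Otherwise consider the $L$ points of $U$ nearest to $x$. They are all within distance $r_{G_j}(x)$ of $x$, because $G_j\setminus\{x\}\subseteq U$. Except with probability $2^{-L}$, one of them lies in $G_1\subseteq C$. The lemma follows by a union bound over the at most $Tn$ choices of an iteration and a point.
\end{proof}

Given a solution $S^*$, call a point $x\in G$ \emph{good} in $G$ if $r_G(x)\le2d(x,S^*)$, and \emph{bad} in $G$ otherwise.

\begin{lemma}\label{lem:bad}
For every solution $S^*$, every set $G\subseteq V$ has at most $kL$ bad points.
\end{lemma}

\begin{proof}
For each $c\in S^*$, list the points of $G$ whose nearest center is $c$, in order of increasing distance from $c$. If $y$ precedes $x$ in this list, then $d(x,y)\le d(x,c)+d(y,c)\le2d(x,S^*)$. So only the first $L$ points of each list can be bad.
\end{proof}

\begin{theorem}\label{thm:sample}
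If the event of Lemma~\ref{lem:coins} holds, then for every solution $S^*$,
\[
\max_{x\in V}d(x,C)\le2\max_{x\in V}d(x,S^*)
\qquad\text{and}\qquad
\sum_{x\in V}d(x,C)\le3\sum_{x\in V}d(x,S^*).
\]
\end{theorem}

\begin{proof}
Only discarded points can lie outside $C$. Suppose that $x$ is discarded by the group $G$. This group keeps $m$ points, and by Lemma~\ref{lem:bad} at least $m-kL=2TkL$ of them are good. Each such point $y$ satisfies
\begin{equation}\label{eq:chain}
d(x,C)\le r_G(x)\le r_G(y)\le2d(y,S^*).
\end{equation}
This proves the first inequality.

Averaging \eqref{eq:chain} over these points $y$ gives $d(x,C)\le\frac1{TkL}\sum_{y\in G}d(y,S^*)$. Hence the at most $kL$ bad points discarded by $G$ together contribute at most $\frac1T\sum_{y\in G}d(y,S^*)$ to $\sum_x d(x,C)$. Each $y$ belongs to at most $T$ groups, one per iteration, so the total over all groups is at most $\sum_{y\in V}d(y,S^*)$. Every other discarded point $x$ is good in the group $G$ that discards it, and contributes $d(x,C)\le r_G(x)\le2d(x,S^*)$. Adding the two contributions proves the second inequality.
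\end{proof}

The events of Proposition~\ref{prop:size} and Lemma~\ref{lem:coins} hold together with probability at least $1-2/n$. We assume both from now on. What remains is the standard passage from $C$ to $k$ centers.

\subsection{Group-kCenter}

Any solution $S^*$ can be moved into $C$ by setting $S'=\{c^C:c\in S^*\}$. If $y\in C$ and $c$ is its nearest center in $S^*$, then $d(c,c^C)\le d(c,y)$, and therefore
\begin{equation}\label{eq:move}
d(y,S')\le d(y,c)+d(c,c^C)\le2d(y,S^*).
\end{equation}

\begin{theorem}
If $\cA$ is an $\alpha$-approximation for $k$-center, the output $S$ of \gkc is a $(2\alpha+2)$-approximate solution.
\end{theorem}

\begin{proof}
Let $S^*$ be an optimal $k$-center solution, of cost $\opt$. By \eqref{eq:move}, the instance $C$ has a solution of cost at most $2\opt$, so $d(y,S)\le2\alpha\opt$ for all $y\in C$. By Theorem~\ref{thm:sample}, every $x\in V$ has $d(x,S)\le d(x,C)+d(x^C,S)\le(2+2\alpha)\opt$.
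\end{proof}

Gonzalez's farthest-point algorithm \cite{Gonzalez} is a $2$-approximation for metric $k$-center that uses polynomial time and linear space. Taking it as $\cA$ and applying Proposition~\ref{prop:mr} proves Theorem~\ref{thm:kcenter}.

\subsection{Group-kMedian}

\begin{theorem}
If $\cA$ is an $\alpha$-approximation for weighted $k$-median, the output $S$ of \gkm is an $(8\alpha+3)$-approximate solution.
\end{theorem}

\begin{proof}
Let $S^*$ be an optimal $k$-median solution, of cost $\opt$. In the instance $(C,w)$, a set $X\subseteq C$ costs $\sum_{x\in V}d(x^C,X)$. By \eqref{eq:move} and Theorem~\ref{thm:sample}, the cost of $S'$ is
\[
\sum_{x\in V}d(x^C,S')\le2\sum_{x\in V}d(x^C,S^*)\le2\sum_{x\in V}\bigl(d(x,C)+d(x,S^*)\bigr)\le8\opt .
\]
So $S$ costs at most $8\alpha\opt$ in that instance, and
\[
\sum_{x\in V}d(x,S)\le\sum_{x\in V}d(x,C)+\sum_{x\in V}d(x^C,S)\le(3+8\alpha)\opt.\qedhere
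\]
\end{proof}

For every constant $\eta>0$, the local search algorithm of Arya et al.\ \cite{Arya} is a polynomial time $(3+\eta)$-approximation for metric $k$-median. It applies to $(C,w)$ by treating each $y$ as $w(y)$ clients, $n$ in all. Beyond its input, it stores only the current solution and the swap being tested. Taking it as $\cA$ and applying Proposition~\ref{prop:mr} proves Theorem~\ref{thm:kmedian}.

\section{Conclusion}

The theorems of Ene, Im and Moseley follow from a rule that each machine applies to its own points: keep the most isolated ones. The event that makes the rule work, Lemma~\ref{lem:coins}, mentions neither an objective nor an optimal solution, so the same set $C$ serves other objectives too. For example, squaring the distances in the proof of Theorem~\ref{thm:sample} gives the $k$-means bound $\sum_x d(x,C)^2\le6\sum_x d(x,S^*)^2$.

\end{document}
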